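\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}

\title{Optimal Continuation Probabilities for Multifidelity\\ Approximate Bayesian Computation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-free parameter inference is limited by the cost of simulation.
Multifidelity approximate Bayesian computation (ABC) lowers this cost by accepting or rejecting parameters with a cheap model, and checking only a random fraction of these decisions against an expensive one.
Prescott and Baker determined the two checking probabilities that maximise the effective sample size per unit time, treating the interior and the boundary of the unit square separately.
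We give a direct proof of their result.
After part of each error probability is moved into the constant term of the second moment, one application of the Cauchy--Schwarz inequality gives the existence, uniqueness and location of the constrained optimum together.
The resulting formula covers interior and boundary optima alike, and holds for any finite number of checking probabilities.
\end{abstract}

\section{Introduction}
\label{s:intro}

Many stochastic models in the sciences can be simulated, although their likelihoods cannot be evaluated.
Approximate Bayesian computation (ABC) calibrates such a model by keeping those parameter proposals whose simulated output falls near the data, which may take a great many simulations.
The multifidelity ABC algorithm of Prescott and Baker~\cite{PB20} first judges each proposal with a cheap, low-fidelity model.
It continues to the high-fidelity model with probability $\eta_1$ after an acceptance and $\eta_2$ after a rejection.
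The method has since been combined with sequential~\cite{PB21} and multilevel~\cite{WPBS22} Monte Carlo.

The main theorem of~\cite{PB20}, stated there as Lemmas 4.2 and 4.3 and Corollary 4.4, identifies the most efficient $(\eta_1,\eta_2)$.
The task is to minimise the product of a second moment and an expected cost.
Without the constraints $\eta_i\le1$, this is an allocation problem familiar from two-phase sampling~\cite{Neyman38}, and the use of the Cauchy--Schwarz inequality to obtain its square-root rule is classical~\cite{Stuart54}.
Two things stand in the way of that argument here: the square-root rule may return probabilities greater than one, and the constant term in the second moment may be negative.

Previous work has dealt with such constraints in several ways.
In~\cite{PB20} the unconstrained and boundary problems are each solved by rewriting the objective in terms of hyperbolic cosines.
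For lazy ABC, Prangle~\cite{Prangle16} uses a Lagrange multiplier to derive a square-root rule truncated at one, and tunes its scale numerically.
Angelopoulos et al.~\cite{AEBAF25} obtain a truncated rule for combining cheap and expensive raters, with a threshold found by grid search.
The closest work to the present argument is that of Kahal\'e~\cite[Theorem 3.1]{Kahale20}, who solves a problem of the type studied by Rhee and Glynn~\cite{RG15}, in which the probabilities must decrease in a prescribed order.
He replaces the variance coefficients with those of a lower convex hull, for which the square-root rule is feasible.
We take from this the strategy of lowering the second moment before applying the square-root rule.

In this paper we show that, for multifidelity ABC, the lowering needs only the identity
\[
a=(a-t)^++\min\{a,t\},\qquad\text{where }x^+=\max\{x,0\},
\]
with an explicit choice of $t$.
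Section~\ref{s:abc} sets out the algorithm and its efficiency.
Section~\ref{s:performance} states the theorem and contains the whole proof, which uses no outside result other than the Cauchy--Schwarz inequality.
We illustrate the argument in Section~\ref{s:example}, and compare it with earlier proofs in Section~\ref{s:end}.

\section{Multifidelity ABC and efficiency}
\label{s:abc}

Draw a parameter $\theta$ from the prior.
Let $\tilde y$ and $y$ be low- and high-fidelity simulations at $\theta$, possibly coupled, whose costs $\tilde c$ and $c$ have finite means.
Let $\tilde w,w\in\{0,1\}$ indicate whether each simulation is close enough to the data to be accepted.
Given $(\eta_1,\eta_2)\in(0,1]^2$, put $\eta(\tilde y)=\eta_1\tilde w+\eta_2(1-\tilde w)$ and draw an independent $U\sim\mathrm{Unif}(0,1)$.
The algorithm generates $y$ only if $U<\eta(\tilde y)$, and the weight and cost of the proposal are
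\[
w_{\mathrm{mf}}=\tilde w+\frac{\I(U<\eta(\tilde y))}{\eta(\tilde y)}\,(w-\tilde w),
\qquad
T=\tilde c+\I(U<\eta(\tilde y))\,c .
\]
Its performance depends on the quantities
\begin{gather*}
p_{tp}=\Prob(\tilde w=1,w=1),\qquad
p_{fp}=\Prob(\tilde w=1,w=0),\qquad
p_{fn}=\Prob(\tilde w=0,w=1),\\
c_p=\E(c\,\tilde w),\qquad c_n=\E\bigl(c\,(1-\tilde w)\bigr).
\end{gather*}
As in~\cite[Appendix B]{PB20}, we take $p_{fp}$, $p_{fn}$, $c_p$, $c_n$ and $\E(\tilde c)$ to be positive; vanishing error probabilities are considered in Appendix~\ref{a:zero}.
We write $Z=\E(w)=p_{tp}+p_{fn}>0$ and
\[
R_p=\frac{p_{fp}\,\E(\tilde c)}{c_p},\qquad
R_n=\frac{p_{fn}\,\E(\tilde c)}{c_n},\qquad
R_0=p_{tp}-p_{fp}=\E(w^2)-\E\bigl((w-\tilde w)^2\bigr).
\]
No assumption is made on the sign of $R_0$.

For $N$ independent proposals with weights $w_k$ and costs $T_k$, the efficiency is the effective sample size, $\mathrm{ESS}=(\sum_k w_k)^2/\sum_k w_k^2$, divided by $T_{\mathrm{tot}}=\sum_k T_k$.
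As $N\to\infty$ it converges to $Z^2/\phi(\eta_1,\eta_2)$, where
\begin{equation}
\label{eq:phi}
\phi(\eta_1,\eta_2)=\E(w_{\mathrm{mf}}^2)\,\E(T)
=\Bigl(R_0+\frac{p_{fp}}{\eta_1}+\frac{p_{fn}}{\eta_2}\Bigr)\bigl(\E(\tilde c)+c_p\eta_1+c_n\eta_2\bigr).
\end{equation}
This routine calculation is included in Appendix~\ref{a:moments}.
Maximising the limiting efficiency therefore means minimising $\phi$.
We also use the right-hand side of~\eqref{eq:phi} to define $\phi$ on $[0,\infty)^2$, with the value $+\infty$ on the axes.

\section{Optimal performance of multifidelity ABC}
\label{s:performance}

This section first minimises a product of the form~\eqref{eq:phi} over $m$ probabilities.
The case $m=1$ will give the optimum on an edge of the square, and the case $m=2$ the optimum on the whole square.

\subsection{Second moment and cost}

Let $a_1,\dots,a_m$ and $b_0,\dots,b_m$ be positive, let $a_0$ be real, and put
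\[
V(\eta)=a_0+\sum_{i=1}^m\frac{a_i}{\eta_i},\qquad
C(\eta)=b_0+\sum_{i=1}^m b_i\eta_i .
\]
For $x,\eta\in(0,\infty)^m$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
b_0+\sum_{i=1}^m\frac{b_ix_i^2}{\eta_i}\ \ge\ \frac{C(x)^2}{C(\eta)},
\qquad\text{with equality if and only if }\eta=x,
\end{equation}
since equality requires $(1,\eta_1,\dots,\eta_m)$ to be proportional to $(1,x_1,\dots,x_m)$.

\begin{proposition}
\label{p:main}
Suppose that $a_0+a_1+\dots+a_m>0$, and define
\begin{equation}
\label{eq:lambda}
\lambda=\max_{S\subseteq\{1,\dots,m\}}\frac{a_0+\sum_{i\in S}a_i}{b_0+\sum_{i\in S}b_i}>0,
\qquad
\hat\eta_i=\min\Bigl\{1,\sqrt{\frac{a_i}{\lambda b_i}}\Bigr\}.
\end{equation}
Then $\hat\eta$ is the unique minimiser of $VC$ on $(0,1]^m$.
If $a_i/b_i\le a_0/b_0$ for all $i$, then $\lambda=a_0/b_0$; otherwise, some $\hat\eta_i$ equals $1$.
\end{proposition}

\begin{proof}
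Put $e_i=(a_i-\lambda b_i)^+$, so that $a_i=e_i+\lambda b_i\hat\eta_i^2$.
The definition of $\lambda$ says that the largest value of $a_0+\sum_{i\in S}(a_i-\lambda b_i)$ over all $S$ is $\lambda b_0$.
This largest value is obtained by keeping the positive terms, so
\begin{equation}
\label{eq:balance}
a_0+\sum_i e_i=\lambda b_0 .
\end{equation}
For $\eta\in(0,1]^m$ we have $e_i/\eta_i\ge e_i$, and hence, by~\eqref{eq:balance} and~\eqref{eq:cs},
\begin{equation}
\label{eq:chain}
V(\eta)=a_0+\sum_i\frac{e_i+\lambda b_i\hat\eta_i^2}{\eta_i}
\ \ge\ \lambda\Bigl(b_0+\sum_i\frac{b_i\hat\eta_i^2}{\eta_i}\Bigr)
\ \ge\ \frac{\lambda\,C(\hat\eta)^2}{C(\eta)} .
\end{equation}
The first inequality is an equality at $\hat\eta$, because $e_i>0$ implies $\hat\eta_i=1$.
The second is an equality at $\hat\eta$ and nowhere else.
Thus $\hat\eta$ is the unique minimiser.

If $a_i/b_i\le a_0/b_0$ for all $i$, then $S=\emptyset$ attains the maximum in~\eqref{eq:lambda}.
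If no $\hat\eta_i$ equals $1$, then every $e_i$ vanishes, and~\eqref{eq:balance} gives $a_0/b_0=\lambda>a_i/b_i$ for $i=1,\dots,m$.
\end{proof}

\subsection{Optimal continuation probabilities}

The next three statements make up the theorem of Prescott and Baker~\cite{PB20}, in their original order.

\begin{lemma}
\label{l:global}
If $R_0>0$, then the unique minimiser of $\phi$ on $[0,\infty)^2$ is
\[
(\eta_1^\star,\eta_2^\star)=\bigl(\sqrt{R_p/R_0},\ \sqrt{R_n/R_0}\bigr).
\]
If $R_0\le0$, then $\nabla\phi$ vanishes nowhere on $(0,\infty)^2$, and there is no minimiser.
\end{lemma}

\begin{lemma}
\label{l:boundary}
Put
\[
Q_1=\frac{R_0+p_{fn}}{1+c_n/\E(\tilde c)},\qquad
Q_2=\frac{R_0+p_{fp}}{1+c_p/\E(\tilde c)} .
\]
On $(0,1]$, the functions $\phi(\cdot,1)$ and $\phi(1,\cdot)$ have the respective unique minimisers
\[
\bar\eta_1=\begin{cases}\sqrt{R_p/Q_1}&\text{if }R_p\le Q_1,\\ 1&\text{otherwise,}\end{cases}
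\qquad
\bar\eta_2=\begin{cases}\sqrt{R_n/Q_2}&\text{if }R_n\le Q_2,\\ 1&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{corollary}
\label{c:optimal}
The limiting efficiency has a unique maximiser $(\hat\eta_1,\hat\eta_2)$ on $(0,1]^2$.
If $\max\{R_p,R_n\}\le R_0$, it is $(\eta_1^\star,\eta_2^\star)$.
Otherwise $(\eta_1^\star,\eta_2^\star)$, when defined, has a coordinate greater than one, and
\[
(\hat\eta_1,\hat\eta_2)=
\begin{cases}
(1,\bar\eta_2)&\text{if }\phi(1,\bar\eta_2)\le\phi(\bar\eta_1,1),\\
(\bar\eta_1,1)&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}[Proof of Lemmas~\ref{l:global} and~\ref{l:boundary} and Corollary~\ref{c:optimal}]
Take $(a_0,a_1,a_2)=(R_0,p_{fp},p_{fn})$ and $(b_0,b_1,b_2)=(\E(\tilde c),c_p,c_n)$.
Then $\phi=VC$, the $a_i$ sum to $Z>0$, and the three ratios $a_i/b_i$ are $R_0/b_0$, $R_p/b_0$ and $R_n/b_0$.

If $R_0>0$, then $V(\eta)$ is $a_0/b_0$ times the left-hand side of~\eqref{eq:cs} with $x=\eta^\star$, so $\eta^\star$ is the unique minimiser.
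If $R_0\le0$, then
\[
\eta\cdot\nabla\phi=V\,(C-b_0)-(V-a_0)\,C=a_0(C-b_0)-b_0(V-a_0)<0,
\]
because $C>b_0$ and $V>a_0$.
This proves Lemma~\ref{l:global}.

Fixing $\eta_j=1$ simply adds $(a_j,b_j)$ to $(a_0,b_0)$.
Lemma~\ref{l:boundary} is therefore the case $m=1$ of Proposition~\ref{p:main}.

Finally, apply the proposition with $m=2$.
If $\max\{R_p,R_n\}\le R_0$, then $\lambda=R_0/b_0$ and $\hat\eta=\eta^\star$.
Otherwise the claim about $\eta^\star$ is immediate from its formula, and $\hat\eta$ lies on one of the edges $\eta_1=1$ or $\eta_2=1$.
It minimises $\phi$ on that edge, and so it is the better of $(1,\bar\eta_2)$ and $(\bar\eta_1,1)$.
\end{proof}

For $R_0>0$, Lemma~\ref{l:boundary} reads $\bar\eta_i=\min\{1,\eta_i^\star/\sqrt{Q_i/R_0}\}$, which is the expression in~\cite{PB20}.
The form given here remains meaningful when $R_0\le0$ or $Q_i\le0$.

The proof also removes the need to compare candidates.
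In every case,
\[
\hat\eta_1=\min\Bigl\{1,\sqrt{\frac{p_{fp}}{\lambda c_p}}\Bigr\},\qquad
\hat\eta_2=\min\Bigl\{1,\sqrt{\frac{p_{fn}}{\lambda c_n}}\Bigr\},
\]
where
\begin{equation}
\label{eq:four}
\lambda=\max\Bigl\{\frac{R_0}{\E(\tilde c)},\ \frac{p_{tp}}{\E(\tilde c)+c_p},\ \frac{R_0+p_{fn}}{\E(\tilde c)+c_n},\ \frac{Z}{\E(\tilde c)+\E(c)}\Bigr\}.
\end{equation}
By~\eqref{eq:chain}, $\lambda=V(\hat\eta)/C(\hat\eta)$ is the second moment per unit cost of the optimally tuned algorithm.
A class of low-fidelity decisions should always be checked precisely when its error probability per unit of checking cost is at least $\lambda$.

\section{Example: an inaccurate low-fidelity model}
\label{s:example}

Suppose that $p_{tp}=0.04$, $p_{fp}=0.06$ and $p_{fn}=0.02$, with constant costs $\tilde c=1$ and $c=10$, so that $c_p=1$ and $c_n=9$.
Here $R_0=-0.02$ is negative, and there is no unconstrained optimum from which to start.
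Equation~\eqref{eq:four} gives $\lambda=0.02$, and the argument in~\eqref{eq:chain} becomes
\begin{align*}
50\,\phi(\eta_1,\eta_2)
&=\Bigl(-1+\frac{3}{\eta_1}+\frac{1}{\eta_2}\Bigr)(1+\eta_1+9\eta_2)\\
&\ge\Bigl(1+\frac{1}{\eta_1}+\frac{1}{\eta_2}\Bigr)(1+\eta_1+9\eta_2)
\ \ge\ (1+1+3)^2 .
\end{align*}
The first step is $2/\eta_1\ge2$, and the second is the Cauchy--Schwarz inequality.
Both are equalities exactly when $(\eta_1,\eta_2)=(1,1/3)$.
The best policy is thus to check every low-fidelity acceptance and one third of the rejections.

\section{Discussion and conclusions}
\label{s:end}

We have derived the optimal continuation probabilities from the single chain of inequalities~\eqref{eq:chain}.
By comparison, the proof in~\cite[Appendix B]{PB20} expands $\phi$ into nine terms, distinguishes three signs of $R_0$, rescales the variables to obtain a sum of hyperbolic cosines, and makes a second such calculation on the edges.
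The reduction to the edges is stated there without proof.
It needs more than uniqueness of the unconstrained minimiser: one can, for example, show that a minimum exists on the non-compact square, and then classify the interior stationary points.
Using the classical Cauchy--Schwarz argument in place of the hyperbolic cosines shortens the unconstrained step, and is what we do for Lemma~\ref{l:global}, but it leaves this reduction and the edge problems to be dealt with.

Proposition~\ref{p:main} replaces all of these remaining steps.
It uses no derivatives, multipliers, compactness or change of variables, and~\eqref{eq:chain} is the same whatever the sign of $R_0$ and wherever the optimum lies.
It also needs less than the route through Kahal\'e's theorem~\cite{Kahale20}.
If the classes are sorted by decreasing $a_i/b_i$, then $-\lambda$ is the first slope of his hull.
However, his theorem optimises over ordered probabilities only, so that a further argument would be needed for the rest of the square.
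Here there is no hull to construct and no ordering to justify.

Since only the signs of the coefficients and of their sum matter, the proof applies to two other problems in~\cite{PB20}.
The first is the efficiency of estimating a particular posterior mean $\bar F$ of a function $F(\theta)$, for which $p_{tp}$, $p_{fp}$ and $p_{fn}$ are weighted by $(F(\theta)-\bar F)^2$.
The second, proposed there as future work, gives a separate continuation probability to each cell of a partition $\Omega_1,\dots,\Omega_m$ of the low-fidelity output space.
By Appendix~\ref{a:moments}, the objective is then $VC$ with
\[
a_0=R_0,\qquad b_0=\E(\tilde c),\qquad
a_i=\Prob(w\ne\tilde w,\ \tilde y\in\Omega_i),\qquad
b_i=\E\bigl(c\,\I(\tilde y\in\Omega_i)\bigr).
\]
In both problems~\eqref{eq:lambda} gives the optimum, provided that the coefficients are finite and, apart from $a_0$, positive.
As in~\cite{PB20}, optimality refers to the limit of large samples with known coefficients; we have not addressed the effect of estimating them from a finite run.

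\appendix

\section{Moments of the weight and cost}
\label{a:moments}

Conditionally on everything except $U$, the indicator $\I(U<\eta(\tilde y))$ is a Bernoulli variable with mean $\eta(\tilde y)$.
Hence $w_{\mathrm{mf}}$ has conditional mean $w$ and conditional variance $(1/\eta(\tilde y)-1)(w-\tilde w)^2$.
Taking expectations gives
\[
\E(w_{\mathrm{mf}})=Z,\qquad
\E(w_{\mathrm{mf}}^2)=R_0+\E\Bigl(\frac{(w-\tilde w)^2}{\eta(\tilde y)}\Bigr),\qquad
\E(T)=\E(\tilde c)+\E\bigl(c\,\eta(\tilde y)\bigr).
\]
Splitting these expectations according to the value of $\tilde w$ gives~\eqref{eq:phi}.
The strong law of large numbers, applied to the averages of $w_k$, $w_k^2$ and $T_k$, shows that $\mathrm{ESS}/T_{\mathrm{tot}}\to Z^2/\phi$ almost surely.

\section{Vanishing error probabilities}
\label{a:zero}

Suppose that $Z>0$, but that $a_i=0$ for one or both of $a_1=p_{fp}$ and $a_2=p_{fn}$.
On $(0,1]^2$ we have $V\ge Z>0$, and $V$ does not depend on $\eta_i$.
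Thus $\phi$ is strictly increasing in $\eta_i$ and has no minimiser there, so Corollary~\ref{c:optimal} does require positive error probabilities.

Lemma~\ref{l:global} continues to hold when each vanishing term $a_i/\eta_i$ is omitted from $V$.
If $R_0>0$, then $V>0$ everywhere, which forces $\eta_i=0=\eta_i^\star$, and~\eqref{eq:cs} applies to any remaining coordinate.
If $R_0\le0$, then $a_1+a_2=Z-R_0>0$, so $V>a_0$.
The derivative of $t\mapsto\phi(t\eta)$ at $t=1$ is then $a_0(C-b_0)-b_0(V-a_0)<0$ wherever $\phi$ is finite, as before.

\end{document}
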